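# The Exact Limits of Marginal Screening on Survival Data with Independent Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when screening one predictor at a time is as good as any other procedure. There are $p$ independent standard normal predictors, of which at most $k=p^{\gamma+o(1)}$ are active, with $\gamma<1$. The outcome depends on them through a linear index and a fixed conditional law, as in an accelerated failure time (AFT) model with independent errors and independent censoring. Let $I<\infty$ be the mutual information between index and outcome, and let $J>0$ be the fraction of the variance of the index that the outcome explains.

The sharp sample size for detecting dependence is
$$k\log p\cdot\min\{2\rho(\gamma)/J,\ (1-\gamma)/I\},$$
where $\rho$ is the Ingster–Donoho–Jin function. Under a smoothness condition and for $\gamma>0$, the sharp sample size for naming one active predictor is the same expression with $(1-\sqrt\gamma)^2$ in place of $\rho(\gamma)$. In that case, selecting the predictor most correlated with the best transformation of the outcome is optimal exactly when $2I/J\le(1+\sqrt\gamma)/(1-\sqrt\gamma)$. In the AFT model, the detection boundary is also attained by a test that remains asymptotically valid when censoring under the null depends arbitrarily on the predictors.

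# Introduction

Genomic survival studies usually begin by asking whether any of thousands of predictors affects survival and, if so, by naming one that does. Huang (2017), extending McKeague and Qian (2015), addressed these questions with the adaptive resampling test for survival data (ARTS). The model is
$$T=\alpha_0+U^T\beta_0+\varepsilon,\tag{1}$$
and one observes $U$ together with $Y=(X,\delta)$, where $X=\min(T,C)$ and $\delta=1(T\le C)$. ARTS replaces the $p$-dimensional problem by a test on the predictor most correlated with a synthetic response. Its theory requires fixed $p$ and independent censoring, and Huang left both restrictions as open problems. Huang, Luedtke and McKeague (2023) later allowed $\log p=o(n^{1/4})$.

That work concerns the calibration and estimation of marginal associations. We ask what the reduction to marginal associations costs. The question matters most when the active predictors jointly explain a non-vanishing share of the outcome. Each marginal model then treats the other active predictors as unmeasured heterogeneity, which a joint analysis might remove. The relevant sample size is $n\asymp k\log p$.

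Sharp detection boundaries for sparse normal means are due to Ingster (1997) and Donoho and Jin (2004). Arias-Castro, Candès and Plan (2011) and Ingster, Tsybakov and Verzelen (2010) extended them to linear regression. For unknown error variance, the latter authors found the sharp constant when $k\log p=o(n)$, and an impossibility result when $k\log p\gg n$. Our regime lies between these two. Lin, Zhao and Liu (2018) and Ma, Cai and Li (2021) obtained rates for single-index and logistic models.

A threshold of the form $k\log(p/k)/I$ appears in work on support recovery (Scarlett and Cevher (2017), Luneau, Barbier and Macris (2020)). Reeves, Xu and Zadik (2019) established it for recovery in linear regression with $k$ below $\sqrt p$ and a large signal-to-noise ratio, and also studied detection. The result closest in form to our first theorem is that of Coja-Oghlan et al. (2022), whose detection threshold for Bernoulli group testing is also a minimum of two terms.

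We find the exact constants for detection and for naming one predictor. Detection requires only $J>0$ and $I<\infty$. The lower bound for naming requires a smoothness condition, which the log-normal, log-logistic and Weibull models satisfy under any independent censoring. To our knowledge both formulas are new even for uncensored normal linear regression. Unlike ARTS, we assume independent Gaussian predictors and errors independent of the predictors.

Chapter 1 treats detection and Chapter 2 treats selection. Chapter 3 allows censoring to depend on the predictors under the null. Chapter 4 compares other screening methods. All proofs are in the supplementary materials.

# Chapter 1. Detecting the presence of active predictors

## 1 Model and two measures of information

Write $\beta_0=bv$, where $b>0$ is fixed and $v$ belongs to
$$\mathcal V_k=\{v\in\mathbb R^p:\ \|v\|=1,\ v\text{ has at most }k\text{ nonzero entries}\}.$$
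We work in the more general model
$$U\sim N(0,\mathrm{Id}_p),\qquad Z=U^Tv,\qquad Y\mid U\sim K(\cdot\mid Z),\tag{1.1}$$
where $K$ is a fixed Markov kernel into a standard Borel space. This includes (1) when $U,\varepsilon,C$ are independent, as well as Cox and logistic regression. Let $P_v$ be the law of $n$ independent copies of $(Y,U)$. The null hypothesis is that $Y$ is independent of $U$, with an unspecified law.

Let $Q$ be the marginal law of $Y$ in (1.1), and $\mathsf N$ the standard normal law. Let $\ell(y,z)$ be the density of $(Y,Z)$ with respect to $Q\otimes\mathsf N$. Define
$$m(y)=E[Z\mid Y=y],\qquad J=E\,m(Y)^2,\qquad I=E\log\ell(Y,Z).$$

**Standing assumptions.** We assume $J>0$ and $I<\infty$, and take limits with
$$p\to\infty,\qquad k=p^{\gamma+o(1)},\quad 0\le\gamma<1,\qquad n/(k\log p)\to c\in(0,\infty).$$

In model (1), $J>0$ because $P(X\le t,\delta=1\mid Z=z)$ is monotone and nonconstant in $z$. Also $I<\infty$ if $\varepsilon$ has a bounded density and finite variance, since $I$ is at most the differential entropy of $bZ+\varepsilon$ minus that of $\varepsilon$.

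## 2 A marginal test and a joint test

For a nonzero score $\varphi\in L^2(Q)$, put
$$W_j=\frac{\sum_i\varphi(Y_i)U_{ij}}{\{\sum_i\varphi(Y_i)^2\}^{1/2}},\qquad J(\varphi)=\frac{\{E\,Z\varphi(Y)\}^2}{E\,\varphi(Y)^2},$$
with $0/0=0$. Then $J(\varphi)\le J$, with equality for $\varphi=m$. Let $N(t)=\#\{j:|W_j|>t\}$ and $\mu(t)=2p\{1-\Phi(t)\}$. A version of higher criticism rejects if
$$N(t)>\mu(t)+\sqrt{\mu(t)}\,\log p\quad\text{for some integer }1\le t\le\lceil2\sqrt{\log p}\rceil.\tag{1.2}$$

Fix a countable algebra that generates the $\sigma$-field of the outcome space, and enumerate its rational-valued simple functions. The *marginal test* rejects if (1.2) holds for one of the first $\lfloor\log p\rfloor$ of these scores.

Next, enumerate the finite sums $h(y,z)$ of products of such a simple function with a compactly supported, continuous, piecewise linear function of $z$ having rational nodes and values. Normalize each as
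$$g(y,z)=h(y,z)-\log\int e^{h(y,x)}\,\mathsf N(dx).$$
Let $\mathcal W_d\subset\mathcal V_d$ be a $(1/\log p)$-net with at most $(ep/d)^d(3\log p)^d$ points. The *joint test* rejects if
$$\max_{w\in\mathcal W_d}\sum_i g(Y_i,U_i^Tw)\ge d\log(ep/d)+5d\log\log p\tag{1.3}$$
for some $1\le d\le p$ and one of the first $\lfloor\log p\rfloor$ functions $g$. Neither test uses $K$ or $k$.

## 3 The detection boundary

Define
$$\rho(\gamma)=\begin{cases}(1-\sqrt\gamma)^2,&\gamma\le1/4,\\ \max(1/2-\gamma,\,0),&\gamma>1/4,\end{cases}\qquad c_{\rm det}=\min\left\{\frac{2\rho(\gamma)}J,\ \frac{1-\gamma}I\right\}.$$
For $S\subset\{1,\dots,p\}$, let $v_S=|S|^{-1/2}\mathbf 1_S$. Write $P_S=P_{v_S}$, and let $\bar P$ be the average of $P_S$ over $|S|=k$. Let $P_0$ be the null law with $Y\sim Q$.

**Theorem 1.** *Under (1.1) and the standing assumptions:*

*(a) If $c<c_{\rm det}$, the total variation distance between $\bar P$ and $P_0$ tends to zero. Hence the minimum power of any test over $\mathcal V_k$ exceeds its size by at most $o(1)$.*

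*(b) The sizes of the marginal and joint tests tend to zero uniformly over the null. The marginal test has power tending to one uniformly over $\mathcal V_k$ if $c>2\rho(\gamma)/J$. The same holds for the joint test if $c>(1-\gamma)/I$.*

**Remark 1.** In model (1), $P_0$ is the AFT model with $\beta_0=0$ and error $\varepsilon+bZ'$, where $Z'$ is an unobserved standard normal variable. The hardest null thus replaces the genetic effect by unmeasured heterogeneity. It belongs to the null hypothesis because the error law is unspecified.

**Remark 2.** For $\gamma<1/2$, the marginal test attains the boundary whenever $2I/J\le(1-\gamma)/\rho(\gamma)$. For $\gamma\ge1/2$, it succeeds for every $c>0$.

# Chapter 2. Naming one active predictor

A selection rule returns an index $\hat\jmath$, possibly using randomization. It succeeds if $v_{\hat\jmath}\ne0$. The lower bound uses the following condition.

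**(S)** The kernel has a positive density $\kappa(y\mid z)$ with respect to a $\sigma$-finite measure, and $\log\kappa$ is twice continuously differentiable in $z$. With $\psi=\partial_z\log\kappa$ and
$$\Psi(y,z)=\sup_{|x|\le1}\{|\psi(y,z+x)|+|\partial_z\psi(y,z+x)|\},$$
the variable $\Psi(Y,Z)$ has finite moments of all orders.

In model (1), take $\kappa=f(e)^\delta\bar F(e)^{1-\delta}$ with $e=X-\alpha_0-bz$, where $f$ and $\bar F$ are the density and survival function of $\varepsilon$. The censoring law is absorbed into the dominating measure. At $z=Z$ we have $e\le\varepsilon$. Hence $\Psi$ is bounded by a multiple of $1$, $1+|\varepsilon|$ or $1+e^\varepsilon$ for logistic, normal or extreme-value errors, respectively. So (S) holds in these models for every censoring law.

Define
$$c_{\rm sel}=\min\left\{\frac{2(1-\sqrt\gamma)^2}J,\ \frac{1-\gamma}I\right\}.$$

**Theorem 2.** *Assume (1.1), the standing assumptions and $\gamma>0$.*

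*(a) If (S) holds and $c<c_{\rm sel}$, then every rule has $\inf_{v\in\mathcal V_k}P_v(v_{\hat\jmath}\ne0)\to0$.*

*(b) The rule $\hat\jmath=\arg\max_j|W_j|$ succeeds with probability tending to one, uniformly over $\mathcal V_k$, if $cJ(\varphi)>2(1-\sqrt\gamma)^2$. Under the reverse strict inequality, its success probability at $v_S$, $|S|=k$, tends to zero.*

*(c) If $c>(1-\gamma)/I$, some rule depending on $K$, $k$ and $c$ succeeds with probability tending to one, uniformly over $\mathcal V_k$.*

**Remark 3.** Under (S), the most correlated predictor with score $m$ therefore attains the optimal constant if and only if
$$\frac{2I}J\le\frac{1+\sqrt\gamma}{1-\sqrt\gamma}.\tag{2.1}$$
In uncensored normal regression, $J=R^2$ and $2I=-\log(1-R^2)$. For $\gamma=1/4$, condition (2.1) holds up to $R^2\approx0.94$. In that range no joint analysis improves on the simplest marginal rule to first order, even though the other active predictors may account for most of the residual variance.

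Huang also proposed continuing stepwise after the first selection. The next result limits every such continuation.

**Corollary 1.** *Under (1.1) and the standing assumptions, suppose $c<(1-\gamma)/I$. Draw a $k$-set $S$ uniformly and data from $P_S$. Then any list $\hat S$ of at most $k$ predictors has $E|\hat S\cap S|=o(k)$.*

When (2.1) is strict, there is thus a range of sample sizes in which the top predictor is active, yet no list of length $k$ captures a positive fraction of the active set.

# Chapter 3. Censoring that depends on the predictors

The tests of Chapter 1 can reject merely because $C$ depends on $U$. Under conditionally independent censoring, the appropriate null is the larger class $\mathcal H$ of all laws in which $U\sim N(0,\mathrm{Id}_p)$ and $T$ is continuous and independent of $(U,C)$. The dependence of $C$ on $U$ is unrestricted and may change with $p$.

**Theorem 3.** *Let $K$ arise from (1) with $U,\varepsilon,C$ independent and $\varepsilon$ having a density. Under the standing assumptions, let $c>c_{\rm det}$. There is a test, depending on $K$, $k$ and $c$, whose size tends to zero uniformly over $\mathcal H$ and whose power tends to one uniformly over $\mathcal V_k$.*

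Since $P_0\in\mathcal H$, the constant is sharp. Protecting the level against predictor-dependent censoring therefore costs nothing to first order at these alternatives.

# Chapter 4. Competing methods

**Synthetic responses.** With known censoring law and centering, the Koul–Susarla–Van Ryzin response used by ARTS is one choice of $\varphi$. If it is square integrable, Theorem 2(b) shows that it needs $J/J(\varphi)$ times as many subjects as the best marginal score. That score is
$$m(x,\delta)=\delta\,E[Z\mid T=x]+(1-\delta)\,E[Z\mid T>x].$$
It does not involve the censoring law. For normal errors it is proportional to the centered Buckley–James response $E[T\mid Y]-ET$.

**Screening by groups.** The joint test searches over sets of $k$ predictors, so one may ask whether smaller groups would do. We use the low coordinate degree criterion (Kunisky (2025)). Say that a statistic has *order $D$* if it is a sum of $P_0$-square-integrable terms, each depending on the outcomes and at most $D$ predictors. The counts $N(t)$ have order one.

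**Theorem 4.** *Under (1.1) and the standing assumptions, suppose $c<2\rho(\gamma)/J$. There is $r_0>0$ such that, if $F$ has order at most $r_0k$ and variance at most one under both $P_0$ and $\bar P$, then $\bar EF-E_0F\to0$.*

This holds even where the joint test succeeds. It concerns separation of means, and is not a lower bound for all efficient algorithms.

# Conclusion

For independent Gaussian predictors and a fixed outcome kernel, the two numbers $I$ and $J$ determine the sample size for detection and, under (S), for a first selection. In each problem, the better of a marginal screen and a search over full-size models is optimal. We have not treated correlated or non-Gaussian predictors, behavior exactly at the thresholds, or power when censoring depends on the predictors under the alternative.

# Supplementary Materials

## Classical results used

**(F1) Hypercontractivity** (Nelson (1973)). On standard Gaussian space, let $T_aF(x)=EF(ax+\sqrt{1-a^2}\,G)$. Then $\|T_aF\|_{1+\theta}\le\|F\|_{1+a^2\theta}$ for $\theta>0$ and $0\le a\le1$. In particular, the orthonormal Hermite polynomials satisfy $\|e_j\|_4\le3^{j/2}$.

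**(F2) Mehler's formula.** For $0\le a<1$, a standard normal pair with correlation $a$ has density
$$\Gamma_a(x,z)=\sum_{j\ge0}a^je_j(x)e_j(z)\le(1-a^2)^{-1/2}e^{a(x^2+z^2)/2}$$
with respect to $\mathsf N\otimes\mathsf N$.

**(F3) Donsker–Varadhan formula.** $I$ is the supremum over bounded $h$ of $Eh(Y,Z)-\log\int e^h\,d(Q\otimes\mathsf N)$.

**(F4) Shannon–Stam inequality** (Lieb (1978)). Let $\mathcal K(V)$ be the Kullback–Leibler divergence of the law of $V$ from $N(0,\mathrm{Id}_p)$, so that $\mathcal K(V)=\mathcal K(V-EV)+\|EV\|^2/2$. For independent centered $V_i$ and $\sum a_i^2=1$, we have $\mathcal K(\sum a_iV_i)\le\sum a_i^2\mathcal K(V_i)$.

## Proof for Theorem 1

Lemma 1 gives the power of the marginal test. Lemmas 2–4 give the lower bound by a second moment argument truncated over subsets, a device used by Butucea and Ingster (2013). Hypercontractivity lets us carry it out for an arbitrary kernel.

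**Lemma 1.** *The following hold with probability tending to one, uniformly over $\mathcal V_k$. If $cJ(\varphi)>2(1-\sqrt\gamma)^2$, some active $j$ has $|W_j|>\sqrt{2q\log p}$, for a constant $q\in(1,2)$. If $cJ(\varphi)>2\rho(\gamma)$, then (1.2) holds.*

*Proof.* We may assume $EZ\varphi(Y)\ge0$. Write $U_i=Z_iv+G_i-(G_i^Tv)v$, with standard normal vectors $G_i$ independent of all the $(Y_i,Z_i)$. Put $a_i=\varphi(Y_i)/\{\sum_l\varphi(Y_l)^2\}^{1/2}$, $G=\sum a_iG_i$ and $A=\sum a_iZ_i-G^Tv$. Outside an event of vanishing probability,
$$W=G+Av,\qquad G\sim N(0,\mathrm{Id}_p),\qquad A/\sqrt n\to\sqrt{J(\varphi)}\tag{S.1}$$
in probability, uniformly in $v$. Below, $G_{(j)}$ is the $j$th coordinate of $G$.

If some $v_j^2\ge(\log p)/k$, then $|W_j|$ is at least of order $\log p$, and both claims follow. Otherwise, for any $\eta\in(0,1)$, at least $k'=\lceil\eta k/\log p\rceil=p^{\gamma+o(1)}$ coordinates have $v_j^2\ge(1-\eta)/k$. Fix $0<\sigma<cJ(\varphi)/2$. For small $\eta$, with probability tending to one, these coordinates satisfy
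$$|W_j|\ge\operatorname{sign}(v_j)G_{(j)}+\sqrt{2\sigma\log p}.$$
The maximum of the right side over $k'$ such coordinates is $(\sqrt\gamma+\sqrt\sigma+o_P(1))\sqrt{2\log p}$. This proves the first claim. It also proves the second for $\gamma\le1/4$, since $\mu(\lfloor\sqrt{2q\log p}\rfloor)=p^{1-q+o(1)}$.

For $\gamma>1/4$, choose $\sigma$ also in $(\rho(\gamma),1/4)$, and take $t=\lfloor2\sqrt{2\sigma\log p}\rfloor$. The $k'$ coordinates contribute at least $p^{\gamma-\sigma+o(1)}$ to $N(t)$. The inactive coordinates contribute at least $\mu(t)-p^{\gamma-4\sigma+o(1)}-O_P(\sqrt{\mu(t)})$. Now $\sqrt{\mu(t)}=p^{1/2-2\sigma+o(1)}$ and $\gamma-\sigma>1/2-2\sigma$, so (1.2) holds. ∎

*Proof of Theorem 1(b).* Under the null, given the outcomes, the $W_j$ are independent standard normal or all zero. By Chebyshev's inequality, each threshold and score in (1.2) has error at most $(\log p)^{-2}$. The marginal test therefore has size $O((\log p)^{-1/2})$. The scores are dense in $L^2(Q)$, so its power follows from Lemma 1.

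Under the null, $Ee^{g(Y,U^Tw)}=1$. By Markov's inequality, the joint test has size at most $\log p\sum_{d\ge1}(3/\log^4p)^d\to0$.

If $cI>1-\gamma$, then (F3), bounded approximation and Jensen's inequality give a listed $g$ with $cEg(Y,Z)>1-\gamma$. This $g$ is bounded and Lipschitz in $z$. At the point $w\in\mathcal W_k$ nearest to $v$, therefore,
$$\sum_ig(Y_i,U_i^Tw)=n\{Eg(Y,Z)+o_P(1)\}.\tag{S.2}$$
The threshold in (1.3) for $d=k$ is $(1-\gamma+o(1))k\log p$, so the test rejects with probability tending to one. ∎

For the lower bound, fix $\eta\in(0,1)$ and let $M=(1+\eta)nI$. Define
$$L_S=\prod_i\ell(Y_i,U_i^Tv_S),\qquad H_B=E_0\big[L_S1(L_S\le e^M)\mid\mathbf Y,\mathbf U_B\big],\quad B\subset S.$$
Here $\mathbf Y$ collects the outcomes and $\mathbf U_B$ the columns in $B$. By symmetry, $H_B$ is the same for all $k$-sets $S\supset B$. The law of large numbers gives $P_S(L_S>e^M)\to0$.

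**Lemma 2.** *Let $r=|B|/k>0$ and $0<\theta\le1$. Then*
$$\log E_0H_B^{1+\theta}\le\theta(1+\theta)rM.\tag{S.3}$$
*If $r\le1/36$, then also, for an absolute constant $C_0$,*
$$\log E_0H_B^{1+\theta}\le n\{\theta(1+\theta)rJ/2+C_0r^{3/2}\}.\tag{S.4}$$

*Proof.* Given $\mathbf Y$, the truncated likelihood is a function $F\le e^M$ of the standard Gaussian vector $(U_i^Tv_S)_{i\le n}$, with mean at most one. Moreover $H_B$ is $T_{\sqrt r}F$ evaluated at $(U_i^Tv_B)_{i\le n}$. Since $EF^{1+r\theta}\le e^{r\theta M}$, (F1) gives (S.3).

For (S.4), drop the truncation. Then $H_B\le\prod_i(1+D_i)$, where the $D_i$ are independent copies of
$$D=\sum_{j\ge1}r^{j/2}E[e_j(Z)\mid Y]\,e_j(G),$$
and $G\sim\mathsf N$ is independent of $Y$. This expansion follows from (F2), as in Damian et al. (2024). Its $j$th term has $L^4$ norm at most $(3\sqrt r)^j$. Hence $ED=0$, $ED^2=rJ+O(r^2)$ and $E|D|^3=O(r^{3/2})$. Now apply
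$$(1+x)^{1+\theta}\le1+(1+\theta)x+\tfrac12\theta(1+\theta)x^2+C_1|x|^3,\qquad x\ge-1,$$
where $C_1$ is absolute. ∎

For $|B|=d$, put
$$\Delta_d=\inf_{0<\theta\le1}\binom kd(k/p)^{\theta d}E_0H_B^{1+\theta}.$$

**Lemma 3.** *In each of the following cases there is $\epsilon>0$ such that $\Delta_d\le p^{-\epsilon d}$ throughout the stated range, for large $p$:*

*(i) $(1+\eta)^2cI<1-\gamma$ and $d>r_0k$, for any fixed $r_0>0$;*

*(ii) $cJ<2\rho(\gamma)$ and $1\le d\le r_0k$, for a sufficiently small $r_0>0$.*

*Proof.* For (i), use $\binom kd\le(e/r_0)^d$ and (S.3) with $\theta=\eta$. Then
$$\frac{\log\Delta_d}{d\log p}\le\eta\{(1+\eta)^2cI-(1-\gamma)\}+o(1).$$

For (ii), put $s=cJ/2$ and use $\binom kd\le k^d$ with (S.4). Then
$$\frac{\log\Delta_d}{d\log p}\le\big[\gamma-\theta(1-\gamma)+\theta(1+\theta)s\big]+C_0c\sqrt{r_0}+o(1).$$
The bracket is negative for a suitable $\theta$:

- If $\gamma>1/4$, take $\theta=1$, which gives $2(\gamma+s)-1$.
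- If $0<\gamma\le1/4$, take $\theta=\sqrt\gamma/(1-\sqrt\gamma)$, which gives $\sqrt\gamma\{s/\rho(\gamma)-1\}$.
- If $\gamma=0$, take $\theta$ small and use $s<1$.

Finally choose $r_0$ small. ∎

Given $\mathcal D\subset\{1,\dots,k\}$, let $A_S$ be the event that $L_S\le e^M$ and that $H_B\le(p/k)^{|B|}$ for all $B\subset S$ with $|B|\in\mathcal D$. Put $\tilde L_S=L_S1_{A_S}$. Let $L$ and $\tilde L$ be the averages of $L_S$ and $\tilde L_S$ over $S$.

**Lemma 4.** *We have $P_S(A_S^c)\le P_S(L_S>e^M)+\sum_{d\in\mathcal D}\Delta_d$. For $B\subset S$ with $|B|=d\in\mathcal D$,*
$$\binom kd(k/p)^d\,\big\|E_0[\tilde L_S\mid\mathbf Y,\mathbf U_B]\big\|_2^2\le\Delta_d.\tag{S.5}$$
*For independent uniform $k$-sets $S,S'$ and $d\in\mathcal D$,*
$$E_{S,S'}\big[1(|S\cap S'|=d)\,E_0\tilde L_S\tilde L_{S'}\big]\le\Delta_d.\tag{S.6}$$

*Proof.* Let $t=(p/k)^d$. Then
$$P_S(L_S\le e^M,\ H_B>t)=E_0[H_B1(H_B>t)]\le t^{-\theta}E_0H_B^{1+\theta},$$
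and a union bound gives the first claim. The conditional expectation in (S.5) is at most $H_B1(H_B\le t)$, whose second moment is at most $t^{1-\theta}E_0H_B^{1+\theta}$. This proves (S.5).

If $B=S\cap S'$, then $\tilde L_S$ and $\tilde L_{S'}$ are independent under $P_0$ given $(\mathbf Y,\mathbf U_B)$. Since $P(|S\cap S'|=d)\le\binom kd(k/p)^d$, (S.6) follows from (S.5) and Cauchy–Schwarz. ∎

*Proof of Theorem 1(a).* Take $\eta$ small and $\mathcal D=\{1,\dots,k\}$. By Lemma 3, $\sum_d\Delta_d\to0$, so $E_0\tilde L\to1$. Disjoint pairs have $E_0\tilde L_S\tilde L_{S'}\le1$, by independence given $\mathbf Y$. Thus (S.6) gives $E_0\tilde L^2\le1+o(1)$. It follows that
$$E_0|L-1|\le E_0(L-\tilde L)+\|\tilde L-1\|_2\to0.\qquad∎$$

## Proof for Corollary 1

Draw data from $\bar P$, and draw $S,S'$ independently from the posterior. Each of $S,S'$ has the same joint law with the data as the true support. The triple has density $L_SL_{S'}/L$ with respect to the product of two uniform laws and $P_0$. Since $\bar P(L<e^{-\tau})\le e^{-\tau}$, every event $\mathcal E$ satisfies
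$$P(\mathcal E)\le e^{-\tau}+2P_S(A_S^c)+e^\tau E_{S,S'}E_0[\tilde L_S\tilde L_{S'}1_{\mathcal E}].\tag{S.7}$$

Take $\eta$ small, $\mathcal D=\{d>r_0k\}$ and $\tau=\log\log p$. Lemmas 3(i) and 4 give $P(|S\cap S'|>r_0k)\to0$ for every $r_0>0$. If $\pi_j$ is the posterior probability that $j$ is active, then $E\sum_j\pi_j^2=E|S\cap S'|=o(k)$. By Cauchy–Schwarz, $E\sum_{j\in\hat S}\pi_j=o(k)$. ∎

## Proof for Theorem 2

*Part (b).* By (S.1), the largest inactive $|W_j|$ is $(1+o_P(1))\sqrt{2\log p}$, so Lemma 1 gives success. At $v_S$, the largest active value is at most $\{\sqrt\gamma+\sqrt{cJ(\varphi)/2}+o_P(1)\}\sqrt{2\log p}$, which gives failure under the reverse inequality.

*Part (c).* Choose $g$ as in (S.2), write $\bar g=Eg(Y,Z)$, and fix $\eta\in(0,1)$ with $c(1-\eta)(\bar g-2\eta)>1-\gamma$. On the first $n'=\lfloor(1-\eta)n\rfloor$ subjects, let $\hat w$ maximize $\sum_ig(Y_i,U_i^Tw)$ over $\mathcal W_k$. By (S.2), the maximum exceeds $n'(\bar g-\eta)$ with probability tending to one.

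Since $g$ is bounded and $\Gamma_a\to1$ in $L^1$ as $a\to0$, there is $r_1>0$ such that $E_ve^{g(Y,U^Tw)}\le e^\eta$ whenever $|w^Tv|\le r_1$. Each such $w$ exceeds that level with probability at most $e^{-n'(\bar g-2\eta)}$. A union bound shows that $B=\operatorname{supp}\hat w$ satisfies $\sum_{j\in B}v_j^2\ge r_1^2$ with probability tending to one.

Compute $W$ with score $m$ on the remaining subjects. Draw $\hat\jmath\in B$ with probability proportional to $W_j^2$. By (S.1), the inactive indices in $B$ have total weight $O_P(k)$, while the total weight of $B$ is at least of order $k\log p$. This proves (c).

*Part (a).* Detection may be possible in this range, so comparison with $P_0$ does not suffice. We instead isolate one active column, in the manner of the cavity method (Talagrand (2011)). Lemmas 5 and 6 show that, given the rest of the data, it behaves like a Gaussian vector with mean $k^{-1/2}m(Y_i)$, even on events of polynomially small probability.

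Call a quantity *negligible* if it is $O(p^{-a})$ for every $a$. Since $n\ge p^{\gamma+o(1)}$ and $\gamma>0$, an average of $n$ independent copies of a variable with all moments finite differs from its mean by a fixed amount only with negligible probability.

Put $\xi(y,z)=\psi(y,z)-m(y)$, which has all moments. If $\phi$ is the normal density, then $\kappa(y\mid z)\phi(z)$ has derivative $(\psi-z)\kappa\phi$ in $z$. Both functions are integrable for almost every $y$, so the derivative integrates to zero. Thus $E[\xi(Y,Z)\mid Y]=0$. Let $\xi^S=(\xi(Y_i,U_i^Tv_S))_{i\le n}$.

**Lemma 5.** *Assume (S), $\gamma>0$ and $cI<1-\gamma$. For independent posterior draws $S,S'$ and any $\epsilon>0$, the probability that $\langle\xi^S,\xi^{S'}\rangle>\epsilon n$ is negligible.*

*Proof.* Truncate $\xi$ and subtract its conditional mean given $Y$. This gives a function $\bar\xi$, bounded by some $R$, with $E[\bar\xi\mid Y]=0$ and $E(\xi-\bar\xi)^2$ as small as we wish. By Cauchy–Schwarz and concentration of the squared norms, it suffices to treat
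$$\mathcal E=\{\langle\bar\xi^S,\bar\xi^{S'}\rangle>\epsilon n/2\}.$$

Let $Z,Z'$ be conditionally independent copies given $Y$, and let $\lambda=\epsilon/(2R^4)$. For sets with $|S\cap S'|=rk$ and $r<1$,
$$E_0\big[L_SL_{S'}e^{\lambda\langle\bar\xi^S,\bar\xi^{S'}\rangle}\big]=\Big(E\big[\Gamma_r(Z,Z')e^{\lambda\bar\xi(Y,Z)\bar\xi(Y,Z')}\big]\Big)^n.$$
At $r=0$, the inner expectation is at most $e^{\lambda\epsilon/4}$ by Hoeffding's lemma. It is continuous at $r=0$ by dominated convergence, since $\Gamma_r\le2e^{(Z^2+Z'^2)/8}$ for $r\le1/4$. So it is at most $e^{\lambda\epsilon/3}$ for $r\le r_0$, for some $r_0>0$. For such pairs,
$$E_0[L_SL_{S'}1_{\mathcal E}]\le e^{-\lambda\epsilon n/6}.$$

Apply (S.7) with $\eta$ small, $\mathcal D=\{d>r_0k\}$ and $\tau=(\log p)^2$. By Lemmas 3(i) and 4, the remaining pairs contribute at most $e^\tau\sum_{d>r_0k}\Delta_d$, which is negligible.

It remains to show that $P_S(L_S>e^M)$ is negligible. Restricting $\int\kappa(y\mid x)\,\mathsf N(dx)$ to $|x-z|\le1$ gives
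$$\log\ell(y,z)\le\Psi(y,z)+z^2/2+O(1).$$
Also $P(\log\ell(Y,Z)<-t)\le e^{-t}$. So $\log\ell(Y,Z)$ has all moments, as required. ∎

Let $\omega=k^{-1/2}$ and $u_i=U_{i1}$. Draw a uniform $(k-1)$-subset $S$ of $\{2,\dots,p\}$, let columns $2,\dots,p$ be standard normal, and put $Z_i=U_i^Tv_S$. Define four laws.

- Under $P^1$, the $u_i$ are independent standard normal and $Y_i\sim K(\cdot\mid\sqrt{1-\omega^2}Z_i+\omega u_i)$. This is the true model with support $S\cup\{1\}$.
- Under $P^2$, $P^3$ and $P^4$, first draw $Y_i\sim K(\cdot\mid Z_i)$. Then draw the $u_i$ independently as normal variables with variance one and means $\omega\psi(Y_i,Z_i)$, $\omega m(Y_i)$ and $0$, respectively.

Write $P\preceq P'$ if, for all $a>0$ and all $[0,1]$-valued functions $\chi$ of the data, $E'\chi\le p^{-a+o(1)}$ implies $E\chi\le p^{-a+o(1)}$. By Hölder's inequality, this holds if $P$, after removal of negligible mass, has a $P'$-density whose $q$th moment is at most $p^{o(1)}$ for every positive integer $q$.

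**Lemma 6.** *Under the conditions of Lemma 5, $P^1\preceq P^2$, $P^2\preceq P^1$ and $P^2\preceq P^3$.*

*Proof.* For the first two claims, condition on $S$. With $x=\omega u-(1-\sqrt{1-\omega^2})Z$, the log likelihood ratio of $P^1$ to $P^2$ for one subject is
$$\Theta=\log\kappa(Y\mid Z+x)-\log\kappa(Y\mid Z)-\omega u\psi(Y,Z)+\omega^2\psi(Y,Z)^2/2.$$
When $|x|\le1$, Taylor's theorem gives
$$|\Theta|\le\omega^2\{|Z|\Psi+(|u|+|Z|)^2\Psi+\Psi^2\}.$$
Here $\Psi$ may be evaluated at either $(Y,Z)$ or $(Y,Z+x)$. The first pair under $P^2$, and the second under $P^1$, has the law appearing in (S). Hence $\mathcal G=\{|\Theta|\le\omega^{3/2}\}$ has a negligible complement under both laws. Expanding $e^{q\Theta}$ in powers of $e^\Theta-1$ gives
$$E^2[e^{q\Theta}1_{\mathcal G}]\le1+q\{P^1(\mathcal G)-P^2(\mathcal G)\}+O(\omega^3)=1+O(\omega^3).$$
Since $n\omega^3\to0$, taking the product over subjects proves $P^1\preceq P^2$. Exchanging the two laws proves the converse.

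For the third claim, let $\mathbf D$ consist of the outcomes and columns $2,\dots,p$. Under both $P^2$ and $P^3$, it has the law $\bar P$ with $(p-1,k-1)$ in place of $(p,k)$. Given $\mathbf D$, the vector $(u_i-\omega m(Y_i))_i$ is standard normal under $P^3$. Under $P^2$, it is the posterior mixture of the laws $N(\omega\xi^S,\mathrm{Id}_n)$.

Remove from this mixture the negligible mass with $\|\xi^S\|^2>(E\xi^2+1)n$. The remaining density has $q$th moment
$$E\Big[1(S_1,\dots,S_q\text{ are retained})\exp\Big(\omega^2\sum_{a<a'}\langle\xi^{S_a},\xi^{S_{a'}}\rangle\Big)\Big],$$
where the $S_a$ are independent posterior draws. The integrand is always at most $p^{O(1)}$, because $n\omega^2\sim c\log p$. By Lemma 5, it is at most $p^{q^2c\epsilon}$ outside an event of negligible probability. As $\epsilon$ is arbitrary, the moment is at most $p^{o(1)}$. ∎

We now finish part (a). Apply the given rule after a uniform random relabeling of the columns, and let $\chi$ be the conditional probability, given the data, that it selects column 1. By symmetry, the original rule's success probability, averaged over the vectors $v_S$ with $|S|=k$, equals $kE^1\chi$.

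Let $\bar\chi$ be the average of $\chi$ over a fresh standard normal first column. Under $P^1$ with this replacement, the $p-k+1$ columns outside $S$ are exchangeable. Thus $E^1\bar\chi\le1/(p-k+1)$, and Lemma 6 gives
$$E^4\chi=E^2\bar\chi\le p^{-1+o(1)}.$$

Choose $\sigma$ with $cJ/2<\sigma<(1-\sqrt\gamma)^2$. Except with negligible probability, $\omega^2\sum_im(Y_i)^2\le2\sigma\log p$. On this event, the conditional $(1+\theta)$th moment of $dP^3/dP^4$ given $\mathbf D$ is at most $p^{\theta(1+\theta)\sigma}$. Hölder's inequality with $1+\theta=\sigma^{-1/2}$ yields
$$E^3\chi\le p^{\theta\sigma-\theta/(1+\theta)+o(1)}=p^{-(1-\sqrt\sigma)^2+o(1)}.$$
By Lemma 6, the same bound holds for $E^1\chi$. Since $(1-\sqrt\sigma)^2>\gamma$, we conclude that $kE^1\chi\to0$. ∎

## Proof for Theorem 3

Let $\Lambda$ be the marginal cumulative hazard of $T$ under the law in force, and put
$$\mathsf M(t)=1(X\le t,\delta=1)-\int_{-\infty}^t1(X\ge s)\,d\Lambda(s).$$
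This is a martingale under the alternative. Under $\mathcal H$, it is a martingale even given $(U,C)$.

Under the alternative, let $e^{h_0(t,z)}$ be the ratio of the conditional hazard to the marginal hazard, and let $w_0(t)=E[Z\mid T=t]-E[Z\mid T>t]$. The standard hazard representations (Efron and Johnstone (1990), Andersen et al. (1993)) give
$$m(Y)=\int w_0\,d\mathsf M,\qquad I=E\int1(X\ge t)\,(h_0e^{h_0}-e^{h_0}+1)\,d\Lambda.$$
For bounded $w$ and $h$, define
$$\varphi=\int w\,d\mathsf M,\qquad g(Y,z)=\delta h(X,z)-\int_{-\infty}^X(e^{h(t,z)}-1)\,d\Lambda(t).$$
Then $Eg(Y,Z)=E\int1(X\ge t)(he^{h_0}-e^h+1)\,d\Lambda$.

By truncation and approximation, we can make $\varphi$ arbitrarily close to $m$ in $L^2$, and $Eg$ arbitrarily close to $I$. We can do so with $w$ and $h$ step functions in $t$, with $h$ Lipschitz in $z$, and with both vanishing after a time $\tau$ for which $2\zeta:=P(X\ge\tau)>0$ under the alternative.

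Reserve a small fraction $\eta$ of the subjects to compute the Nelson–Aalen estimator $\hat\Lambda$. Accept the null if less than a fraction $\zeta$ of them are at risk at $\tau$. This disposes, uniformly, of nulls with $P(X\ge\tau)<\zeta/2$. For the other nulls and for the alternative, $\Lambda(\tau)\le\log(2/\zeta)$. On the event that we continue, Doob's inequality and the martingale isometry give
$$\sup_{t\le\tau}|\hat\Lambda-\Lambda|=O_P(n^{-1/2}),\qquad E\Big\|\int_{-\infty}^\tau F\,d(\hat\Lambda-\Lambda)\Big\|^2=O(1/n),\tag{S.8}$$
for every deterministic vector-valued $F$ with $\|F(t)\|\le1$. All remaining statistics use the other subjects.

*Case $cI>1-\gamma$.* Substitute $\hat\Lambda$ into $g$, and reject if the maximum of $\sum_i g(Y_i,U_i^Tv')$ over $v'\in\mathcal W_k$ exceeds $(1-\gamma+\eta)k\log p$. By (S.8), the substitution changes every sum by $o_P(n)$, uniformly in $v'$. With the true $\Lambda$, the exponential martingale bound gives $Ee^{g(Y,U^Tv')}\le1$ under $\mathcal H$. The size therefore tends to zero by a union bound. For small $\eta$, the power follows from (S.2).

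*Case $cJ>2\rho(\gamma)$.* Substitute $\hat\Lambda$ into $\varphi(Y_i)$. Round the result randomly and without bias to an adjacent point $V_i$ of $\eta\mathbb Z$. Since $\hat\Lambda(\tau)\le1/\zeta$, the $V_i$ take values in a fixed finite set. Accept if $\sum V_i^2<nJ/2$. Otherwise apply (1.2) to
$$W=\sum_i a_iU_i,\qquad a_i=V_i\Big/\Big(\sum_lV_l^2\Big)^{1/2}.$$
Rounding preserves $EZV$ and adds at most $\eta^2$ to $EV^2$. So the proof of Lemma 1 gives power tending to one, for $\eta$ small and $\varphi$ close to $m$.

For the size, condition on the reserved sample. Under $\mathcal H$,
$$E[UV]=\int w(t)\,E[U1(X\ge t)]\,d(\Lambda-\hat\Lambda)(t).$$
Since $\|E[U1(X\ge t)]\|\le1$, (S.8) gives $\|E[UV]\|^2=O_P(1/n)$.

The law of $U$ given $V=x$ has density at most $1/P(V=x)$ with respect to the standard Gaussian law. Its divergence $\mathcal K_x$ is thus at most $-\log P(V=x)$, and $E\mathcal K_V=O(1)$. Its mean $\nu_x$ satisfies $\|\nu_x\|^2\le2\mathcal K_x$. Given all the $V_i$, the $U_i$ are independent, so (F4) gives
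$$\mathcal K(W)\le\sum_ia_i^2\mathcal K_{V_i}+\tfrac12\Big\|\sum_ia_i\nu_{V_i}\Big\|^2.$$
When $\sum V_i^2\ge nJ/2$, both terms are $O_P(1)$, because $a_i^2=O(1/n)$ and
$$E\Big\|\sum_iV_i\nu_{V_i}\Big\|^2\le n^2\|E[UV]\|^2+O(n).$$

The rejection region (1.2) has standard Gaussian measure $\alpha_p\to0$. Its conditional probability is at most $\{\mathcal K(W)+\log2\}/\log(1/\alpha_p)$, which tends to zero in probability. All these bounds are uniform over $\mathcal H$. ∎

## Proof for Theorem 4

Take $r_0$ from Lemma 3(ii) and $\mathcal D=\{d\le r_0k\}$, so that $P_S(A_S^c)\to0$. Given $\mathbf Y$, the columns are independent under $P_0$. Let $\tilde L=\sum_B\tilde L^B$ be the corresponding Hoeffding decomposition.

The $B$-component of $\tilde L_S$ vanishes unless $B\subset S$, and its norm is at most that of $E_0[\tilde L_S\mid\mathbf Y,\mathbf U_B]$. For $|B|=d$, we have $P(B\subset S)=\binom kd/\binom pd\le(k/p)^d$. Hence (S.5) gives
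$$\sum_{|B|=d}\|\tilde L^B\|_2^2\le\Delta_d,\qquad d\in\mathcal D.$$
Also $\tilde L^\varnothing=E_0[\tilde L\mid\mathbf Y]$ lies in $[0,1]$ and has mean tending to one, so $\|\tilde L^\varnothing-1\|_2\to0$.

Center $F$ so that $E_0F=0$. It has no components with $|B|>r_0k$, so Cauchy–Schwarz gives $\bar E[F1_{A_S}]=E_0[F\tilde L]\to0$, where $\bar E$ also averages over $S$. Finally,
$$\big|\bar E[(F-\bar EF)1_{A_S}]\big|\le P_S(A_S^c)^{1/2}\to0.$$
Together these give $\bar EF\to0$. ∎
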